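\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SAT}{\text{\texttt{SAT}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Statistical Degrees of Freedom for Critical Random 2-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

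\begin{document}

\maketitle

\begin{abstract}
Basse-O'Connor and Skjøtt showed that the number of variables of a random $2$-SAT formula that can be given prescribed values drops from order $\sqrt n$ to about $\sqrt[3]{n}$ at the satisfiability threshold. We show that the dependence between the variables of a random solution undergoes no such change. Consider a random $2$-SAT formula with $n$ variables and between $\Omega(n)$ and $n+O(n^{2/3})$ clauses, conditioned to be satisfiable. We prove that in a uniformly random solution, any $o(\sqrt n)$ variables chosen in advance are asymptotically independent in total variation. Hence they can be fixed independently, each according to its own marginal, and the formula stays satisfiable with high probability. Both statements fail for $\omega(\sqrt n)$ variables. We also prove that the spin-glass susceptibility is bounded in probability in this range, so it does not diverge at the critical point.
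\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A $2$-CNF formula is a conjunction of clauses, each of which is a disjunction of two literals. The $2$-SAT problem asks whether such a formula $\varphi$ has a solution, which we write as $\varphi\in\SAT$. In the random model $F_2(n,m)$ there are $n$ variables, and $m$ clauses are drawn uniformly, with replacement, from the $4\binom n2$ clauses on two distinct variables. The model passes from satisfiable to unsatisfiable at clause density $m/n=1$ \cite{CR92,Goe96}, and the transition takes place in the window $m=n+O(n^{2/3})$ \cite{BBC01}.

One way to measure how constrained a formula is goes as follows. Prescribe the values of $f$ variables without looking at the formula, and ask whether a solution remains. The threshold for $f$ is called the \emph{degrees of freedom}. Basse-O'Connor, Overgaard and Skjøtt \cite{BOS25} proved that it is $n^{1/2}$ at every fixed density in $(0,1)$. Basse-O'Connor and Skjøtt \cite{BS25} then proved that at density one it is $n^{1/3}$, up to sub-polynomial factors. They interpret the drop as a sign that long-range correlations between the variables appear at criticality.

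There are, however, two reasons why a partial assignment may fail to extend. The variables may be strongly dependent, or some of the prescribed values may be very rare among the solutions. Prescribing values blindly does not separate these effects. To isolate the first, one should compare the joint law of $f$ variables in a random solution with the product of their marginals.

We find the exact order of $f$ at which these two laws separate. It is $n^{1/2}$, both below the threshold and throughout the critical window. In particular, the exponent $1/3$ of \cite{BS25} improves to $1/2$, and no further, when the fixed values are drawn independently from the marginals.

\subsection{Main result}\label{sec:main}

Throughout the paper $\Phi\sim F_2(n,m)$, where $m=m(n)$ satisfies
\begin{equation}\label{eq:range}
c_0n\le m\le n+C_0n^{2/3}
\end{equation}
for arbitrary constants $c_0,C_0>0$. This includes the critical case $m=n$. By \cite{BBC01},
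\begin{equation}\label{eq:possat}
\liminf_{n\to\infty}\PP(\Phi\in\SAT)>0 .
\end{equation}
(The clauses in \cite{BBC01} are distinct. Allowing repetitions only raises the probability.) We write $\PP^*=\PP(\,\cdot\mid\Phi\in\SAT)$.

Truth values are encoded by $\pm1$, and the two literals of a variable $v\in[n]=\{1,\dots,n\}$ are $v$ and $-v$. For a set $\cL$ of literals, $\Phi\wedge\cL$ is the formula $\Phi$ with the added requirement that all literals in $\cL$ are true.

Suppose that $\Phi\in\SAT$, and let $\mu$ be the uniform distribution on its solutions $\sigma\in\{\pm1\}^n$. Let $\mu_I$ be the law of $(\sigma_v)_{v\in I}$, let $\mu_v$ be the law of $\sigma_v$, and let $\mu(\ell)$ be the probability that the literal $\ell$ is true. Put
\[
D_I=\dTV\Big(\mu_I,\ \bigotimes_{v\in I}\mu_v\Big).
\]
Given $\Phi$, form a set $\cL_I$ by choosing, independently for each $v\in I$, the literal $v$ with probability $\mu(v)$ and the literal $-v$ otherwise. A sample from $\mu_I$ always extends to a solution, so
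\begin{equation}\label{eq:TVext}
\PP(\Phi\wedge\cL_I\notin\SAT\mid\Phi)\le D_I .
\end{equation}

\begin{definition}\label{def:sdf}
The model $F_2(n,m)$ has $f_\star(n)$ \emph{statistical degrees of freedom} if the following holds for all non-random sets $I\subseteq[n]$ with $|I|=f(n)$.
\begin{enumerate}[label=(\arabic*)]
\item If $f/f_\star\to0$, then $D_I\to0$ in $\PP^*$-probability, and hence $\PP^*(\Phi\wedge\cL_I\in\SAT)\to1$.
\item If $f/f_\star\to\infty$, then $\PP^*(\Phi\wedge\cL_I\in\SAT)\to0$, and hence $D_I\to1$ in $\PP^*$-probability.
\end{enumerate}
\end{definition}

We write $X_n=O_P(a_n)$ if $X_n/a_n$ is bounded in $\PP^*$-probability.

\begin{theorem}\label{thm:main}
Under \eqref{eq:range}, the model $F_2(n,m)$ has $\sqrt n$ statistical degrees of freedom. More precisely, let $I\subseteq[n]$ be non-random with $|I|=f\ge1$.
\begin{enumerate}[label=(\arabic*)]
\item We have $D_I^2=O_P(f/\sqrt n)$.
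\item If $f/\sqrt n\to\infty$, then $\PP^*(\Phi\wedge\cL_I\in\SAT)\to0$.
\item If $f=\Theta(\sqrt n)$, then $\PP^*(\Phi\wedge\cL_I\in\SAT)$ stays bounded away from $0$ and $1$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

The usual measure of long-range correlation in a disordered system is the \emph{spin-glass susceptibility}
\[
\chi=\frac1n\sum_{v,y\in[n]}\Cov_\mu(\sigma_v,\sigma_y)^2 .
\]
In the Sherrington--Kirkpatrick model without external field, for example, its mean tends to $1/(1-\beta^2)$ for $\beta<1$, which blows up at the critical point \cite{Tal11}. Random $2$-SAT behaves differently.

\begin{theorem}\label{thm:chi}
Under \eqref{eq:range}, we have $\chi=O_P(1)$.
\end{theorem}

The order is optimal even if the diagonal terms are omitted. With high probability, linearly many clauses share no variable with any other clause (Lemma \ref{lem:isolated}), and each gives a covariance of $\pm4/9$.

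Theorem \ref{thm:chi} implies that the drop to $n^{1/3}$ requires values whose marginals tend to zero. If such values are excluded, the remaining ones may even be chosen by an adversary.

\begin{corollary}\label{cor:delta}
Assume \eqref{eq:range}. Let $\delta=\delta(n)\in(0,\frac12]$, and let $I\subseteq[n]$ be non-random with $|I|=o(\delta^2\sqrt n)$. With $\PP^*$-probability tending to one, every assignment to $I$ in which each value has marginal probability at least $\delta$ extends to a solution of $\Phi$.
\end{corollary}

\subsection{Related work}

\begin{remark}
The closest earlier results are the following.
\begin{itemize}
\item For prescribed values, Ravelomanana \cite[Corollary 5.20]{Rav26} has sharpened \cite{BS25} by finding the limiting probability of satisfiability in the critical window when $f\sim cn^{1/3}$. That paper also gives the limit law of the number of frozen variables, on the scale $n^{2/3}$. These results concern which assignments occur among the solutions. Ours concern how often they occur.
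\item Achlioptas et al.\ \cite{ACH21} proved that $D_I\to0$ when $|I|$ is bounded and the density is fixed and below one (Corollary 2.3 of the arXiv version, with a Poisson number of clauses). In terms of the susceptibility, this gives $\chi=o(n)$. We obtain the optimal number of variables and the optimal order of $\chi$, and we reach the critical window. We know of no earlier proof of asymptotic independence in the window, even for two variables.
\end{itemize}
\end{remark}

Below the threshold, the logarithm of the number of solutions satisfies a law of large numbers \cite{ACH21} and a central limit theorem \cite{CCM24}. Decorrelation for soft constraints was proved earlier at high temperature \cite{Tal01} and at low density \cite{MS07}. Asymptotic independence of a growing number of spins is known as increasing propagation of chaos; see \cite{BZ99,JKL24} for mean-field models.

The arguments of \cite{ACH21} rest on contractions that need the density to be below one. Our proof also uses a recursion, which at density one does not contract. We keep track of two losses in this recursion and show that together they suffice. Several ingredients are borrowed. Removing a variable and fixing its neighbours one at a time is the idea of the cavity method and of \cite{Wei06}. The balance between the two signs of a literal also underlies \cite{ACH21}. Unit propagation is used as in \cite{BOS25,BS25}. Our sparse random set of observed variables plays the role of the ghost field in percolation \cite{AB87}. Lemma \ref{lem:poincare} is in the spirit of the theorem of Friedgut, Kalai and Naor \cite{FKN02}, and Lemma \ref{lem:chain} is a form of the chain rule for the Hellinger distance \cite{Jay09}.

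We do not determine whether the probability in Theorem \ref{thm:main}(3) converges when $f/\sqrt n$ does, and we do not treat formulas conditioned to be satisfiable above the window.

\section{Preliminaries}

\subsection{Notation and conventions}

We assume that $n$ is large. Unless stated otherwise, the positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $c_0$ and $C_0$, and they may change from line to line. A set of literals is \emph{consistent} if it contains no pair $\ell,-\ell$. A formula is a set $V$ of variables together with a multiset of clauses.

Let $\mu[\varphi]$ be the uniform distribution on the solutions of $\varphi$ in $\{\pm1\}^V$. If $\varphi$ has no solution, we let $\mu[\varphi]$ be the \emph{zero measure}. This convention lets us treat frozen variables and unsatisfiable formulas without conditioning.

A variable is \emph{isolated} if it occurs in no clause. A clause is \emph{isolated} if neither of its variables occurs in another clause, where copies of a clause count as different clauses. The \emph{reduced formula} $\varphi^\circ$ is obtained by deleting the isolated variables, and the isolated clauses together with their variables.

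\subsection{A Poisson version of the random formula}

Set
\[
s=n^{-1/2},\qquad w=\lceil\sqrt n\,\rceil,\qquad N=n+w,\qquad p=\frac{m}{2n(n-1)},\qquad \alpha=2pn .
\]
By \eqref{eq:range} we can fix $\varepsilon=Cn^{-1/3}$ such that
\begin{equation}\label{eq:density}
c_0\le2pn\le2pN\le1+\varepsilon\le2 .
\end{equation}
Give every clause on $[N]$ an independent Poisson$(p)$ multiplicity. For $0\le k\le N$, let $\Psi_k$ be the formula on $[k]$ formed by the clauses with both variables in $[k]$. The number of clauses of $\Psi_n$ is Poisson$(m)$. Given that this number equals $m$, the formula $\Psi_n$ is distributed as $\Phi$.

Independently, give every literal on $[N]$ a Poisson$(p)$ multiplicity, and let $A_k$ be the resulting multiset of literals on $[k]$.

\subsection{Fixing variables and unit propagation}

Let $A$ be a multiset of literals. Its \emph{closure} in $\varphi$ is the smallest set $T$ of literals that contains $A$ and has the following property: if $\ell\in T$ and $(-\ell\vee\ell')$ is a clause of $\varphi$, then $\ell'\in T$. Let $\varphi-T$ be the formula obtained by deleting the variables of $T$ and all clauses in which they occur.

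\begin{fact}\label{fact:closure}
\begin{enumerate}[label=(\arabic*)]
\item If $T$ is inconsistent, then $\varphi\wedge A\notin\SAT$. If $T$ is consistent, then the solutions of $\varphi\wedge A$ are exactly the assignments that make all of $T$ true and solve $\varphi-T$.
\item If $\varphi\in\SAT$ and $\varphi\wedge A\notin\SAT$, then $\varphi\wedge\ell\wedge\ell'\notin\SAT$ for some $\ell,\ell'\in A$, possibly equal.
\end{enumerate}
\end{fact}

Indeed, every solution of $\varphi\wedge A$ makes $T$ true, and every deleted clause contains a literal of $T$. This gives (1). In (2), the formula $\varphi-T$ is satisfiable, so $T$ contains two opposite literals. Each of them lies in the closure of a single element of $A$.

\subsection{Measuring dependence}

In this subsection every measure is a probability measure or zero. The squared Hellinger distance is
\[
H^2(\nu,\nu')=\frac12\sum_\omega\Big(\sqrt{\nu(\omega)}-\sqrt{\nu'(\omega)}\Big)^2\in[0,1].
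\]
By the Cauchy--Schwarz inequality, it does not increase when we pass to marginals. Let $S$ be a random set that contains each variable independently with probability $s$. For measures on $\{\pm1\}^V$ define
\[
d(\nu,\nu')=\EE_S\big[H^2(\nu_S,\nu'_S)\big],\qquad \Delta(\nu,\nu')=1-e^{-d(\nu,\nu')/2}.
\]
Two properties are immediate. First, $d$ is a squared Euclidean distance, namely between the vectors with coordinates $(\frac12\PP(S=I)\,\nu_I(\omega))^{1/2}$, indexed by $I\subseteq V$ and $\omega\in\{\pm1\}^I$. Second, for every probability measure $\rho$ on further variables,
\begin{equation}\label{eq:tensor}
d(\nu\otimes\rho,\nu'\otimes\rho)=d(\nu,\nu').
\end{equation}

For a formula $\varphi$ and a variable $v$, write $\mu=\mu[\varphi]$ and $\mu^\pm=\mu[\varphi\wedge(\pm v)]$. Define
\[
\Delta_v(\varphi)=\Delta(\mu^+,\mu^-),\qquad
\lambda_v(\varphi)=\mu(v)\,\mu(-v)\,d(\mu^+,\mu^-),\qquad
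\Lambda(\varphi)=\sum_v\lambda_v(\varphi).
\]
The quantity $\Delta_v$ measures how well the variables in $S$ distinguish the two ways of fixing $v$. In $\lambda_v$ this effect is discounted when one of the two values is rare. We call $\Lambda$ the \emph{total dependence}. It is zero if $\varphi\notin\SAT$.

\subsection{Sketch of proof}

Everything except the bounds coming from isolated clauses follows from the estimate $\Lambda(\Phi)=O_P(\sqrt n)$. A formula with no clauses has $\Lambda=\sqrt n/4$, so this says that the clauses raise the total dependence by at most a constant factor. Put
\[
u_k=\EE[\Delta_1(\Psi_k)],\qquad q_k=\EE[\lambda_1(\Psi_k)]\qquad(1\le k\le N),
\]
and $u_k=q_k=0$ for $k\le0$. By symmetry the choice of variable does not matter. We look for a $k$ near $n$ with $q_k=O(s)$.

\emph{The recursion.} Fixing a new variable to $+1$ or to $-1$ imposes one of two independent Poisson sets of literals on $\Psi_k$. A Poincaré inequality bounds the distance between the two outcomes by the effect of one extra literal, and unit propagation leaves a fresh formula on fewer variables. Roughly, the result is
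\[
u_{k+1}+c\,u_{k+1}^2+c\,q_k\le(1+\varepsilon)\cdot(\text{an average of }u_k,u_{k-1},\dots)+O(s).
\]

\emph{The two losses.} The quadratic term gives $u_k=O(n^{-1/4})$ for all $k$. We then sum over $w$ consecutive values of $k$. The linear terms in $u$ cancel, apart from a boundary contribution of total weight $O(n^{1/4})$. Hence the sum of these $w$ values of $q_k$ is $O(1)$, and one of them is $O(s)$.

\emph{Returning to $\Phi$.} A change of $O(\sqrt n)$ in the numbers of variables and clauses can be absorbed by the fluctuations of the isolated variables and clauses. So a single good $k\in[n,N)$ is enough.

\section{Main decomposition}

This section reduces the theorems to a series of lemmas, which are proved in Section \ref{sec:proofs}.

\subsection{Technical lemmas}\label{sec:technical}

The first lemma compares the effects of the two literals of a variable with the distance between the two outcomes. It produces the loss $c\,q_k$.

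\begin{lemma}\label{lem:mixture}
For every formula $\varphi$ and every variable $v$,
\[
\sum_{\ell\in\{v,-v\}}\Delta\big(\mu[\varphi],\mu[\varphi\wedge\ell]\big)\le\Delta_v(\varphi)-\tfrac1{20}\lambda_v(\varphi).
\]
\end{lemma}

The second is a Poincaré inequality with a quadratic gain. It is essential that the linear term carries the sharp constant.

\begin{lemma}\label{lem:poincare}
Let $A,A'$ be independent multisets on a finite set $\mathcal X$, in which all multiplicities are independent Poisson$(p)$ variables. Let $F$ map multisets to a Euclidean space, and put $z=\EE\big[1-e^{-\|F(A)-F(A')\|^2/2}\big]$. Then
\[
z+\frac{z^2}{49}\le2p\sum_{a\in\mathcal X}\EE\big[1-e^{-\|F(A+a)-F(A)\|^2/2}\big].
\]
\end{lemma}

The third passes from one variable at a time to joint independence.

\begin{lemma}\label{lem:chain}
Let $\nu$ be a probability measure on $\{\pm1\}^f$, and let $\eta=\sum_{i=1}^fH^2(\nu_{[i]},\nu_{[i-1]}\otimes\nu_i)$. Then $\dTV(\nu,\nu_1\otimes\dots\otimes\nu_f)\le8\sqrt\eta$.
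\end{lemma}

The last is a routine count.

\begin{lemma}\label{lem:isolated}
The numbers of isolated variables and of isolated clauses in $\Phi$ have means $ne^{-2\alpha}+O(1)$ and $\alpha ne^{-4\alpha}+O(1)$, respectively. Both have variance $O(n)$.
\end{lemma}

\subsection{Bounding the total dependence}

Let $T_k$ be the closure of $A_k$ in $\Psi_k$. Let $J_k=|T_k|$ if $T_k$ is consistent and $J_k=0$ otherwise, and put
\[
\pi_k(j)=\PP(T_k\text{ is consistent and }|T_k|=j),\qquad j\ge0 .
\]
Then $\sum_j\pi_k(j)\le1$ and $\pi_k(0)=e^{-2pk}$.

\begin{lemma}\label{lem:size}
The following bounds hold uniformly in $k$.
\begin{enumerate}[label=(\arabic*)]
\item $\EE[\min\{J_k,w\}]=O(n^{1/4})$ for $0\le k\le N$.
\item $\EE[J_k]=O(n^{1/2})$ for $0\le k\le N$.
\item $\sum_j(\pi_k(j)-\pi_N(j))^+=O(n^{-1/4})$ for $n\le k\le N$.
\end{enumerate}
\end{lemma}

Let $A_k'$ be an independent copy of $A_k$, and define
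\[
z_k=\EE\big[\Delta\big(\mu[\Psi_k\wedge A_k],\,\mu[\Psi_k\wedge A_k']\big)\big].
\]

\begin{lemma}\label{lem:recursion}
For $0\le k<N$,
\begin{align}
u_{k+1}&\le z_k+s,\label{eq:rec1}\\
z_k+\frac{z_k^2}{49}+\frac{pk\,e^{-2pk}}{10}\,q_k&\le(1+\varepsilon)\sum_{j\ge0}\pi_k(j)\,u_{k-j}+2p\,\EE[J_k].\label{eq:rec2}
\end{align}
\end{lemma}

The next lemma transfers estimates from the Poisson formulas to $\Phi$.

\begin{lemma}\label{lem:transfer}
For every $\theta>0$ there is a constant $C_\theta$ such that the following holds for large $n$. If $n\le k<N$ and $\mathcal B$ is a set of formulas that is closed under renaming of variables, then
\[
\PP(\Phi^\circ\in\mathcal B)\le\theta+C_\theta\,\PP(\Psi_k^\circ\in\mathcal B).
\]
\end{lemma}

These three lemmas give the central estimate.

\begin{proposition}\label{prop:Lambda}
Under \eqref{eq:range}, we have $\Lambda(\Phi)=O_P(\sqrt n)$.
\end{proposition}

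\begin{proof}
\emph{A uniform bound on $u_k$.} By Lemma \ref{lem:size}(2), the last term of \eqref{eq:rec2} is $O(s)$. Let $Z=\max_{0\le k<N}z_k$ and $U=\max_{k\le N}u_k$. Then $U\le Z+s$ by \eqref{eq:rec1}. At a $k$ with $z_k=Z$, inequality \eqref{eq:rec2} gives
\[
Z+Z^2/49\le(1+\varepsilon)(Z+s)+O(s).
\]
Thus $Z^2\le49\varepsilon Z+O(s)$, and so $Z=O(\varepsilon+\sqrt s)$. Consequently
\begin{equation}\label{eq:U}
U=O(n^{-1/4}).
\end{equation}

\emph{A good value of $k$.} Let $n\le k<N$. By \eqref{eq:density}, the coefficient of $q_k$ in \eqref{eq:rec2} is at least a constant $c>0$. Dropping the factor $1+\varepsilon$ costs at most $\varepsilon U=O(s)$. Replacing $\pi_k$ by $\pi_N$ costs $O(n^{-1/4})\,U=O(s)$, by Lemma \ref{lem:size}(3). Using \eqref{eq:rec1} and $\sum_j\pi_N(j)\le1$, we obtain
\[
c\,q_k\le O(s)+\sum_{j\ge0}\pi_N(j)\,(u_{k-j}-u_{k+1}).
\]
For fixed $j$, the sums $\sum_{k=n}^{N-1}u_{k-j}$ and $\sum_{k=n}^{N-1}u_{k+1}$ run over intervals of length $w$ that differ by a shift of $j+1$. Their difference is therefore at most $U\min\{j+1,w\}$. By \eqref{eq:U} and Lemma \ref{lem:size}(1),
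\[
c\sum_{k=n}^{N-1}q_k\le O(ws)+U\big(1+\EE[\min\{J_N,w\}]\big)=O(1).
\]
Hence some $k$ with $n\le k<N$ has $q_k=O(1/w)$. For this $k$,
\begin{equation}\label{eq:goodk}
\EE[\Lambda(\Psi_k)]=kq_k=O(\sqrt n).
\end{equation}

\emph{Returning to $\Phi$.} A formula $\varphi$ on $V$ is satisfiable exactly when $\varphi^\circ$ is. By \eqref{eq:tensor}, each variable of $\varphi^\circ$ has $\lambda_v(\varphi)=\lambda_v(\varphi^\circ)$. Every other variable lies in a component with at most two variables. The set $S$ meets this component with probability at most $2s$, so $\lambda_v(\varphi)\le s/2$. Therefore
\[
\Lambda(\varphi^\circ)\le\Lambda(\varphi)\le\Lambda(\varphi^\circ)+s|V| .
\]
Lemma \ref{lem:transfer}, \eqref{eq:goodk} and Markov's inequality now give, for $M>0$,
\[
\PP\big(\Lambda(\Phi)>(M+1)\sqrt n\big)\le\theta+C_\theta\,\PP\big(\Lambda(\Psi_k)>M\sqrt n\big)\le\theta+CC_\theta/M .
\]
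Choose $\theta$ small and then $M$ large. By \eqref{eq:possat}, passing to $\PP^*$ costs only a constant factor.
\end{proof}

\subsection{From the total dependence to the main results}

The remaining lemma concerns one fixed formula. We define $D_I$, $\cL_I$ and $\chi$ for it as in Section \ref{sec:main}.

\begin{lemma}\label{lem:det}
Let $\varphi$ be a satisfiable $2$-CNF formula on $[n]$, let $\Lambda=\Lambda(\varphi)$, and let $I$ be a uniformly random $f$-element subset of $[n]$.
\begin{enumerate}[label=(\arabic*)]
\item If $f\le\sqrt n/2$, then $\EE[D_I^2]\le256f\Lambda/n$.
\item We have $\chi\le\max\{1,\,1024\,\Lambda^2/n\}$.
\item For every $M\ge1$ there is $c_M>0$ such that, for large $n$, the bounds $\Lambda\le M\sqrt n$ and $f\le M\sqrt n$ imply $\PP(\varphi\wedge\cL_I\in\SAT)\ge c_M$.
\end{enumerate}
\end{lemma}

Under $\PP^*$, the law of $\Phi$ is invariant under permutations of the variables. In the proofs below we may therefore replace the non-random set $I$ by a uniformly random set of the same size, independent of $\Phi$.

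\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (1) is trivial for $f>\sqrt n/2$. For smaller $f$ it follows from Proposition \ref{prop:Lambda}, Lemma \ref{lem:det}(1) and Markov's inequality. The lower bound in (3) follows from Proposition \ref{prop:Lambda} and Lemma \ref{lem:det}(3).

For the upper bounds, let $X$ be the number of isolated clauses with both variables in $I$. Each literal of an isolated clause is false with probability $1/3$ under $\mu$. So $\cL_I$ violates each of these $X$ clauses independently with probability $1/9$, and
\[
\PP(\Phi\wedge\cL_I\in\SAT\mid\Phi,I)\le(8/9)^X .
\]
By Lemma \ref{lem:isolated} and \eqref{eq:possat}, the number $j$ of isolated clauses is at least $cn$ with $\PP^*$-probability tending to one. Condition on such a formula. Writing $(x)_r$ for the falling factorial, we have
\[
\EE[X]=j\frac{(f)_2}{(n)_2},\qquad \EE[X(X-1)]=(j)_2\frac{(f)_4}{(n)_4}\le\EE[X]^2,
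\]
so $\Var(X)\le\EE[X]$. If $f/\sqrt n\to\infty$, then $X\to\infty$ in probability, which proves (2). If $f=\Theta(\sqrt n)$, then $\PP(X\ge1)\ge\EE[X]/(1+\EE[X])$ is bounded away from zero. This gives the upper bound in (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chi} and Corollary \ref{cor:delta}]
The theorem follows from Proposition \ref{prop:Lambda} and Lemma \ref{lem:det}(2).

Suppose that an assignment as in the corollary does not extend. By Fact \ref{fact:closure}(2), it contains literals $\ell,\ell'$ that are never both true in a solution. As their marginals are positive, they belong to distinct variables $v,y$, and
\[
|\Cov_\mu(\sigma_v,\sigma_y)|=4\mu(\ell)\mu(\ell')\ge4\delta^2 .
\]
At most $n\chi/(16\delta^4)$ pairs have so large a covariance. Given $\Phi$, the set $I$ contains one of them with probability at most $\chi|I|^2/(16\delta^4n)$. This tends to zero in probability.
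\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:size}}

We first record a bound for branching processes. Let $W$ be the total size of a Galton--Watson tree with Poisson$(1+\eta)$ offspring, where $\eta\ge0$, and let $t>0$. The number $y=1-\EE[e^{-W/t}]$ satisfies $1-y=\exp(-1/t-(1+\eta)y)$. Since $-\log(1-y)\ge y+y^2/2$, we get $y^2/2\le\eta y+1/t$, and so $y\le2\eta+\sqrt{2/t}$. As $\min\{x,1\}\le2(1-e^{-x})$ for $x\ge0$,
\begin{equation}\label{eq:GW}
\EE[\min\{W,t\}]\le2ty\le4\eta t+3\sqrt t .
\end{equation}

We explore $T_k$ while keeping at most one literal of each variable. At the start, mark one literal of $A_k$ for each variable that occurs in $A_k$. In each step, process a marked literal $\ell$ that has not yet been processed. For every variable without a marked literal, reveal the multiplicities of the two clauses $(-\ell\vee\ell')$ with $\ell'$ a literal of that variable. If one of them is present, mark one such $\ell'$. Let $\tau\le k$ be the total number of steps.

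All marked literals lie in $T_k$. If $T_k$ is consistent, then it has only one literal of each of its variables, so the final marked set contains $A_k$ and is closed. Hence $J_k\le\tau$.

The initial number of marked literals has mean at most $2pk\le2$. At step $i$, at least $i$ variables have a marked literal, and the clauses revealed have not been examined before. Given the past, the number of new literals is thus dominated by a Poisson variable with mean $2p(k-i)\le1+\varepsilon$. By \eqref{eq:GW},
\begin{equation}\label{eq:tau}
\EE[\min\{\tau,t\}]\le8\varepsilon t+6\sqrt t .
\end{equation}
Taking $t=w$ proves (1).

For (2), take $t_0=\lceil\varepsilon N\rceil$. Then \eqref{eq:tau} gives $\EE[\min\{\tau,t_0\}]=O(n^{1/3})$. Each step raises the number of unprocessed marked literals by at most $\varepsilon$ in conditional expectation. Their expected number after $\min\{\tau,t_0\}$ steps is therefore at most $2+\varepsilon\cdot O(n^{1/3})=O(1)$. In later steps the offspring mean is at most $2pN(1-\varepsilon)\le1$. Applying \eqref{eq:GW} with $\eta=0$ and $t=N$ to each unprocessed literal gives $\EE[(\tau-t_0)^+]=O(\sqrt n)$. This proves (2).

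For (3), the sum in question is at most $\PP(T_k\text{ is consistent and }T_N\ne T_k)$. Call the at most $2w$ literals on $[N]\setminus[k]$ new. If $T_N\ne T_k$, then $A_N$ contains a new literal, or $\Psi_N$ contains a clause $(-\ell\vee\ell')$ with $\ell\in T_k$ and $\ell'$ new. The multiplicities involved are independent of $(\Psi_k,A_k)$. So the probability is at most
\[
\EE\big[\min\{1,\,2pw(1+J_k)\}\big]\le Cn^{-1/2}\big(1+\EE[\min\{J_k,w\}]\big)=O(n^{-1/4}),
\]
by (1). \qed

\subsection{Proof of Lemma \ref{lem:recursion}}

Let $v=k+1$. Let $B^+$ be the multiset of literals $\ell$ for which $(-v\vee\ell)$ is a clause of $\Psi_{k+1}$. Define $B^-$ in the same way from the clauses $(v\vee\ell)$. Then $(\Psi_k,B^+,B^-)$ has the law of $(\Psi_k,A_k,A_k')$, and
\[
\mu[\Psi_{k+1}\wedge(\pm v)]=\mu[\Psi_k\wedge B^\pm]\otimes\delta_{\pm1},
\]
where $\delta_{\pm1}$ is the point mass. This holds also when the measures are zero. Splitting according to whether $v\in S$, and using $H^2\le1$, we get
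\[
d\big(\mu[\Psi_{k+1}\wedge v],\,\mu[\Psi_{k+1}\wedge(-v)]\big)\le s+d\big(\mu[\Psi_k\wedge B^+],\,\mu[\Psi_k\wedge B^-]\big).
\]
The function $x\mapsto1-e^{-x/2}$ is increasing and $1$-Lipschitz on $[0,\infty)$, so \eqref{eq:rec1} follows.

Since $d$ is a squared Euclidean distance, we may apply Lemma \ref{lem:poincare} conditionally on $\Psi_k$ to the map $A\mapsto\mu[\Psi_k\wedge A]$. Averaging over $\Psi_k$ and using Jensen's inequality gives
\begin{equation}\label{eq:afterP}
z_k+\frac{z_k^2}{49}\le2p\;\EE\Big[\sum_\ell\Delta\big(\mu[\Psi_k\wedge A_k],\,\mu[\Psi_k\wedge A_k\wedge\ell]\big)\Big],
\end{equation}
where $\ell$ runs over the $2k$ literals on $[k]$.

If $T_k$ is inconsistent, all measures in the sum are zero, and the sum vanishes. Now fix a consistent set $T$ of size $j$. The event $\{T_k=T\}$ is determined by $A_k$ and by the clauses that contain the negation of a literal of $T$. Given this event, $\psi=\Psi_k-T$ is therefore distributed as $\Psi_{k-j}$, up to renaming of variables. There are three kinds of literals $\ell$ in the sum.
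\begin{itemize}
\item If $\ell\in T$, the term is zero.
\item If $-\ell\in T$, the term is at most one. There are $j$ such literals.
\item If $\ell$ is a literal of a variable $y$ of $\psi$, the term equals $\Delta(\mu[\psi],\mu[\psi\wedge\ell])$, by Fact \ref{fact:closure}(1) and \eqref{eq:tensor}. By Lemma \ref{lem:mixture}, the two literals of $y$ together contribute at most $\Delta_y(\psi)-\frac1{20}\lambda_y(\psi)$.
\end{itemize}
The right-hand side of \eqref{eq:afterP} is thus at most
\[
2p\,\EE[J_k]+\sum_{j=0}^k\pi_k(j)\,2p(k-j)\big(u_{k-j}-\tfrac1{20}q_{k-j}\big).
\]
Keep the negative term only for $j=0$, where $\pi_k(0)=e^{-2pk}$. In the positive terms use $2p(k-j)\le1+\varepsilon$. This gives \eqref{eq:rec2}. \qed

\subsection{Proof of Lemma \ref{lem:transfer}}

Let $\Gamma$ be the class of all renamings of a reduced formula with $a$ variables and $b$ clauses. Let $Q_k(\Gamma,j)$ be the probability that $\Psi_k^\circ\in\Gamma$ and that $\Psi_k$ has exactly $j$ isolated clauses. Such a formula has $k-a-2j$ isolated variables. There are $k!/(a!\,(k-a-2j)!\,2^jj!)$ ways to choose these variables and the $j$ pairs, and each pair carries one of four clauses. Hence
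\begin{equation}\label{eq:Q}
Q_k(\Gamma,j)=\kappa(\Gamma)\,e^{-2pk(k-1)}\,\frac{k!}{(k-a-2j)!}\,\frac{(2p)^j}{j!},
\end{equation}
where $\kappa(\Gamma)>0$ does not depend on $k$ or $j$.

If $\Phi^\circ\in\Gamma$, then $\Phi$ has exactly $j=m-b$ isolated clauses and $i=n-a-2j$ isolated variables. From now on $i$ and $j$ denote these values. A Poisson$(m)$ variable equals $m$ with probability at least $c/\sqrt n$, so
\begin{equation}\label{eq:cond}
\PP(\Phi^\circ\in\Gamma)\le C\sqrt n\;Q_n(\Gamma,j).
\end{equation}
Call $\Gamma$ typical if
\[
|i-ne^{-2\alpha}|\le B\sqrt n\qquad\text{and}\qquad|j-\alpha ne^{-4\alpha}|\le B\sqrt n .
\]
By Lemma \ref{lem:isolated} and Chebyshev's inequality, we can choose $B=B(\theta)$ so that the class of $\Phi^\circ$ is typical with probability at least $1-\theta$.

Let $\Gamma$ be typical, write $k=n+h$, and let $0\le r<w$. By \eqref{eq:Q},
\[
\frac{Q_k(\Gamma,j+r)}{Q_n(\Gamma,j)}
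=e^{-2p(2nh+h^2-h)}\cdot\frac{(n+h)!}{n!}\cdot\frac{i!}{(i+h-2r)!}\cdot\frac{(2p)^r\,j!}{(j+r)!}.
\]
Both $i$ and $j$ are of order $n$, because $c_0\le\alpha\le2$. The three ratios of factorials each consist of $O(\sqrt n)$ factors. These factors equal $n$, $ne^{-2\alpha}$ and $\alpha ne^{-4\alpha}$, respectively, up to a relative error $O(n^{-1/2})$ whose constant depends on $B$. Up to a factor bounded above and below in terms of $B$, the expression is therefore
\[
e^{-2\alpha h}\cdot n^h\cdot\big(ne^{-2\alpha}\big)^{2r-h}\cdot\Big(\frac{\alpha/n}{\alpha ne^{-4\alpha}}\Big)^{r}=1 .
\]
Summing over the $w$ values of $r$ and using \eqref{eq:cond}, we obtain $\PP(\Phi^\circ\in\Gamma)\le C_\theta\,\PP(\Psi_k^\circ\in\Gamma)$. It remains to sum over the typical classes in $\mathcal B$. \qed

\subsection{Proof of Lemma \ref{lem:det}}

Write $\mu=\mu[\varphi]$. For a given variable $v$, write $t=\mu(v)$ and $\mu^\pm=\mu[\varphi\wedge(\pm v)]$. If $0<t<1$, then $\mu=t\mu^++(1-t)\mu^-$. Since $H^2$ is convex in each argument, for every set $E$ of variables
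\begin{equation}\label{eq:convex}
H^2(\mu_E,\mu^+_E)\le(1-t)H^2(\mu_E^+,\mu_E^-),\qquad H^2(\mu_E,\mu^-_E)\le t\,H^2(\mu_E^+,\mu_E^-).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:det}(1)]
For $v\notin E$ and $0<t<1$, inequality \eqref{eq:convex} gives
\[
H^2(\mu_{E\cup\{v\}},\mu_E\otimes\mu_v)=tH^2(\mu_E^+,\mu_E)+(1-t)H^2(\mu_E^-,\mu_E)\le2t(1-t)H^2(\mu_E^+,\mu_E^-).
\]
If $t\in\{0,1\}$, both ends are zero.

List $I$ in random order as $v_1,\dots,v_f$, and let $E_i=\{v_1,\dots,v_{i-1}\}$. Given $v_i=v$, the set $E_i$ is a uniform $(i-1)$-element subset of $[n]\setminus\{v\}$. The event $|S\setminus\{v\}|\ge f$ has probability at least $1/2$. Given this event, a uniform $(i-1)$-element subset of $S\setminus\{v\}$ has the law of $E_i$. Since $H^2$ does not increase under taking marginals,
\[
\EE\big[H^2(\mu^+_{E_i},\mu^-_{E_i})\mid v_i=v\big]\le2\,d(\mu^+,\mu^-).
\]
Averaging over $v$ gives $\EE[H^2(\mu_{E_i\cup\{v_i\}},\mu_{E_i}\otimes\mu_{v_i})]\le4\Lambda/n$. Lemma \ref{lem:chain} now yields $\EE[D_I^2]\le64\cdot4f\Lambda/n$.
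\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:det}(2)]
Let $K$ be the covariance matrix of $\sigma\sim\mu$, so that $\tr K^2=n\chi$. Write $\langle\cdot\rangle$ and $\langle\cdot\rangle_\pm$ for averages under $\mu$ and $\mu^\pm$. For fixed $v$ and $S$, put
\[
X_v=\sum_{y\in S}K_{vy}\big(\sigma_y-\langle\sigma_y\rangle\big).
\]
Suppose that $0<t<1$. Then
\[
\sum_{y\in S}K_{vy}^2=\Cov_\mu(\sigma_v,X_v)=2t(1-t)\big(\langle X_v\rangle_+-\langle X_v\rangle_-\big).
\]
The function $X_v$ depends only on the variables in $S$. Factor $\mu_S^+-\mu_S^-$ as the difference of the square roots times their sum. The Cauchy--Schwarz inequality gives
\[
\big(\langle X_v\rangle_+-\langle X_v\rangle_-\big)^2\le4H^2(\mu^+_S,\mu^-_S)\big(\langle X_v^2\rangle_++\langle X_v^2\rangle_-\big).
\]
Moreover $t(1-t)(\langle X_v^2\rangle_++\langle X_v^2\rangle_-)\le\langle X_v^2\rangle$. Therefore
\[
\sum_{y\in S}K_{vy}^2\le4\big(t(1-t)H^2(\mu_S^+,\mu_S^-)\big)^{1/2}\,\langle X_v^2\rangle^{1/2}.
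\]
This also holds for $t\in\{0,1\}$, when the left-hand side is zero. Average over $S$, sum over $v$, and use the Cauchy--Schwarz inequality again:
\begin{equation}\label{eq:trace}
\big(s\tr K^2\big)^2\le16\,\Lambda\sum_v\EE_S\langle X_v^2\rangle .
\end{equation}
Since $K_{yy}\le1$,
\[
\EE_S\langle X_v^2\rangle=s^2(K^3)_{vv}+(s-s^2)\sum_yK_{vy}^2K_{yy}\le s^2(K^3)_{vv}+s(K^2)_{vv}.
\]
We also have $\tr K^3\le(\tr K^2)^{3/2}$. With $s=n^{-1/2}$, inequality \eqref{eq:trace} becomes
\[
n\chi^2\le16\,\Lambda\sqrt n\,\big(\chi^{3/2}+\chi\big).
\]
If $\chi\ge1$, this gives $\sqrt\chi\le32\Lambda/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:det}(3)]
Say that a multiset $A$ of literals \emph{extends} if $\varphi\wedge A\in\SAT$. Put $\beta=1/(4096M)$. If $I'$ is a uniform set of any fixed size at most $\beta\sqrt n$, then part (1) gives $\EE[D_{I'}]\le1/4$. By \eqref{eq:TVext}, the set $\cL_{I'}$ extends with probability at least $3/4$.

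Let $R=\lceil8M/\beta\rceil$. Let $B_1,\dots,B_R$ be independent multisets in which each literal $\ell$ has an independent Poisson multiplicity with mean $\beta s\,\mu(\ell)/4$. Equivalently, each variable $v$ is picked a Poisson$(\beta s/4)$ number of times, and each pick receives an independent sign from $\mu_v$.

With probability at least $1-\beta^2/8-o(1)\ge2/3$, the multiset $B_1+B_2$ has at most $\beta\sqrt n$ elements and contains no variable twice. Given this and its size, it is distributed as $\cL_{I'}$. So $B_1+B_2$ extends with probability at least $1/2$.

By Fact \ref{fact:closure}(2), the sum $B_1+\dots+B_R$ extends as soon as every $B_i+B_j$ with $i<j$ does. These events are decreasing in the independent multiplicities, so they are positively correlated by Harris' inequality \cite{Har60}. The sum thus extends with probability at least $2^{-\binom R2}$.

The number of distinct variables in the sum is binomial with mean at least $(2-o(1))M\sqrt n$. It is therefore at least $f$ with probability $1-o(1)$. On this event, keep $f$ of these variables and one pick of each, all chosen uniformly. The result is distributed as $\cL_I$. Hence $\cL_I$ extends with probability at least $2^{-\binom R2}-o(1)$, where the error does not depend on $\varphi$.
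\end{proof}

\subsection{Proof of technical lemmas}

\begin{proof}[Proof of Lemma \ref{lem:mixture}]
We use the notation $\mu,\mu^\pm,t$ of the previous subsection. If $\varphi\notin\SAT$, all terms are zero. If $\varphi\in\SAT$ and $t\in\{0,1\}$, then one of $\mu^\pm$ equals $\mu$ and the other is zero. In that case $\lambda_v=0$ and equality holds.

Let $0<t<1$, and write $d_0=d(\mu^+,\mu^-)$ and $d_\pm=d(\mu,\mu^\pm)$. Let $a,b\ge0$, not both zero, and let $r=(ta^2+(1-t)b^2)^{1/2}$. Then
\[
(a-b)^2-(a-r)^2-(r-b)^2=2(a-r)(r-b)=\frac{2t(1-t)(a^2-b^2)^2}{(a+r)(b+r)}\ge t(1-t)(a-b)^2 .
\]
The last step holds because $r\le\max\{a,b\}$ implies $(a+r)(b+r)\le2(a+b)^2$. Apply this with $a^2=\mu^+_S(\omega)$ and $b^2=\mu_S^-(\omega)$, sum over $\omega$, and average over $S$. Together with \eqref{eq:convex} and $d_0\le1$, this gives
\[
d_++d_-\le d_0-t(1-t)d_0,\qquad d_+d_-\le t(1-t)d_0 .
\]
The function $\phi(x)=1-e^{-x/2}$ satisfies $\phi(x)+\phi(y)=\phi(x+y)+\phi(x)\phi(y)$. On $[0,1]$ it also satisfies $\phi(x)\le x/2$ and $\phi'(x)\ge\frac12e^{-1/2}>\frac3{10}$. Hence
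\[
\phi(d_+)+\phi(d_-)\le\phi(d_0)-\tfrac3{10}t(1-t)d_0+\tfrac14t(1-t)d_0=\Delta_v(\varphi)-\tfrac1{20}\lambda_v(\varphi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poincare}]
For a bounded complex-valued function $G$ of $A$, write $\Var(G)=\EE|G-\EE G|^2$. The Poisson Poincaré inequality \cite[Theorem 18.7]{LP17}, applied to the real and imaginary parts, states that
\[
\Var(G)\le\mathcal E(G):=p\sum_{a\in\mathcal X}\EE|G(A+a)-G(A)|^2 .
\]
We claim that if $|G|=1$ everywhere, then
\begin{equation}\label{eq:unimodular}
\Var(G)+\Var(G)^2/49\le\mathcal E(G).
\end{equation}

Write $A=B_1+B_2$, where $B_1$ and $B_2$ are independent with Poisson$(p/2)$ multiplicities. Put $g(B_1)=\EE[G\mid B_1]-\EE G$. By symmetry, the same function $g$ appears when we condition on $B_2$. In the decomposition
\[
G=\EE G+g(B_1)+g(B_2)+R
\]
the four terms are orthogonal. With $\gamma=\EE|g(B_1)|^2$ and $\rho=(\EE|R|^2)^{1/2}$, we have $\Var(G)=2\gamma+\rho^2$, and in particular $\rho\le1$. The Poincaré inequality for $B_1$, applied conditionally on $B_2$, gives
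\[
\gamma+\rho^2=\EE[\Var(G\mid B_2)]\le\mathcal E(G)/2 .
\]
Hence $\Var(G)+\rho^2\le\mathcal E(G)$, and it suffices to show that $\Var(G)\le7\rho$.

Let $Y=G-R=\EE[G\mid B_1]+\EE[G\mid B_2]-\EE G$. Since $|Y|\le3$ and $|G|=1$, we have $\big||Y|^2-1\big|\le4|R|$. Identify $\mathbb C$ with $\mathbb R^2$. Then $|Y|^2-1$ is the sum of the inner product $2\,g(B_1)\cdot g(B_2)$, a function of $B_1$, and a function of $B_2$. The inner product is orthogonal to the other two terms, so
\[
4\,\EE\big[(g(B_1)\cdot g(B_2))^2\big]\le16\rho^2 .
\]
Let $\Sigma$ be the $2\times2$ covariance matrix of $g(B_1)$. The expectation on the left equals $\tr\Sigma^2\ge\frac12(\tr\Sigma)^2=\gamma^2/2$. Thus $\gamma\le\sqrt8\,\rho$, and $\Var(G)\le(2\sqrt8+1)\rho\le7\rho$. This proves \eqref{eq:unimodular}.

Finally, let $\xi$ be an independent standard Gaussian vector in the target space of $F$, and put $G_\xi(A)=\exp(\mathrm i\,\xi\cdot F(A))$. For unimodular functions, $\Var(G)=1-\EE[G(A)\overline{G(A')}]$. Since $\EE[e^{\mathrm i\xi\cdot x}]=e^{-\|x\|^2/2}$, the average of $\Var(G_\xi)$ over $\xi$ is $z$. Likewise, the average of $\mathcal E(G_\xi)$ is the right-hand side of the lemma. Averaging \eqref{eq:unimodular} over $\xi$ and using Jensen's inequality completes the proof.
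\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
We may assume that $\eta\le1$. Let $\sigma\sim\nu$, and let $\tilde\nu_i$ be the conditional law of $\sigma_i$ given $\mathcal F_{i-1}$, the $\sigma$-algebra generated by $\sigma_1,\dots,\sigma_{i-1}$. Put
\[
h_i=H^2(\tilde\nu_i,\nu_i),\qquad Y_i=\sqrt{\nu_i(\sigma_i)/\tilde\nu_i(\sigma_i)}-1,\qquad L_i=\prod_{j\le i}(1+Y_j).
\]
Direct calculation gives
\[
\sum_i\EE[h_i]=\eta,\qquad\EE[Y_i\mid\mathcal F_{i-1}]=-h_i,\qquad\EE[Y_i^2\mid\mathcal F_{i-1}]\le2h_i .
\]
Let $\tau$ be the first $i$ with $|L_i-1|>1/2$, and let $\tau=f$ if there is none. Then
\[
L_\tau-1=\sum_{i\le\tau}L_{i-1}(Y_i+h_i)-\sum_{i\le\tau}L_{i-1}h_i ,
\]
and $0\le L_{i-1}\le3/2$ in both sums. The first sum is a stopped martingale with second moment at most $\frac94\cdot2\eta$. Hence $\EE|L_\tau-1|\le\frac32(\sqrt{2\eta}+\eta)$.

The total variation distance in the lemma equals $\EE[(1-L_f^2)^+]$. We always have $(1-L_f^2)^+\le2|L_\tau-1|$: either the right-hand side exceeds one, or $\tau=f$. The distance is therefore at most $3(\sqrt{2\eta}+\eta)\le8\sqrt\eta$.
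\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:isolated}]
The two means are
\[
n\Big(1-\frac2n\Big)^m\qquad\text{and}\qquad m\Big(\frac{(n-2)(n-3)}{n(n-1)}\Big)^{m-1}.
\]
The stated estimates follow from $m=\alpha(n-1)$. Replacing one clause changes either count by a bounded amount, so the Efron--Stein inequality gives variance $O(m)=O(n)$.
\end{proof}

\end{document}
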